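# How Random Must a Stratum Sequence Be? Nearly Tight Bounds for Convex Losses and Data-Independent Orders

Claude

*Autonomous unpublished manuscript*

To minimize an average of $q$ convex Lipschitz losses, $T$ steps of stochastic gradient descent (SGD) draw about $T\log q$ random bits and reach error $O(T^{-1/2})$. We determine how much of this randomness is needed when the order of the losses does not depend on the data. We first develop an "anchored" variant of stratified SGD (ASGD). With $J(\log q+O(\log T))$ bits, it reaches expected error $O(T^{-(1-2^{-J})/2}\log T)$ in every dimension. We then prove that, if $q\ge 8T$ and the order uses fewer than $(J+1)\log(q/4T)$ bits, every first-order method has error $\Omega(T^{-(1-2^{-J})/2})$ on some high-dimensional problem. For $q\ge T^2$, therefore, $\Theta(\log q\,\log\log T)$ bits are necessary and sufficient to come within a polylogarithmic factor of the SGD rate. We also treat smooth, strongly convex problems whose losses share a minimizer, and we apply the upper bound to block-distributed SGD.

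## 1. Introduction

Large-scale implementations of SGD often give up independent sampling in exchange for locality and parallelism. Gemulla, Haas, Nijkamp, and Sismanis [9] built their distributed matrix factorization algorithm, DSGD, on this exchange. They split the loss into *stratum losses* and follow one at a time, in an order given by a *stratum sequence*. They prove asymptotic convergence when this sequence consists of independent cycles with the correct visit frequencies. In their experiments, randomized sequences clearly outperform a fixed one.

Their work raises a quantitative question: how much randomness does the sequence need, and how often must it regenerate?

We answer this question for convex Lipschitz losses and data-independent sequences. One random stratum index costs $\log q$ bits. When $q$ is large enough relative to $T$, the best dimension-free error, up to a factor $O(\log T)$, is as follows.

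| Random bits | $0.5\log q$ | $1.5\log q$ | $2.5\log q$ | $3.5\log q$ | $(J+0.5)\log q$ |
|---|---|---|---|---|---|
| Best error | $1$ | $T^{-1/4}$ | $T^{-3/8}$ | $T^{-7/16}$ | $T^{-(1-2^{-J})/2}$ |

Each additional index halves the gap between the exponent and $1/2$. About $\log\log T$ indices nearly do the work of $T$.

The difficulty is that a high-dimensional iterate can memorize a short seed. Later gradients are then predictable from the iterate, and the usual martingale analysis fails. We overcome this by tying each iterate to earlier iterates at dyadic time lags. The analysis then needs to control the sampling error at only one point per cycle, and that point is fixed before the cycle is drawn.

We obtain five results.

1. For convex Lipschitz losses, ASGD has an explicit rate whenever the cycles are independent and satisfy a pointwise second-moment condition (Theorem 1). It stores $O(\log T)$ vectors.
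2. Such a cycle can be generated from $\log q+O(\log T)$ bits (Theorem 2).
3. For $q\ge8T$, a lower bound of the same form holds in high dimension for every first-order method that follows a data-independent sequence (Theorem 3).
4. For smooth convex strata with a common minimizer and a strongly convex average, $O(\log(1/\delta))$ cycles give relative error $\delta$. For large $q$, methods that stay in the span of their gradients need almost as many bits to do so at comparable cost (Theorem 4).
5. For convex local losses and $d$ nodes, with $d$ in a range set by the sparsity pattern, a fixed ring order and $\lceil\log\log T\rceil$ random blockings give a $d$-fold speed-up in gradient evaluations, up to logarithms. Weakly convex factorization losses admit a stationarity bound that uses more blockings (Theorem 5).

Sec. 2 gives an example and reviews earlier work, and Sec. 3 fixes the model. Secs. 4 and 5 prove the upper and lower bounds. Sec. 6 treats linear convergence, Sec. 7 returns to DSGD, and Sec. 8 lists what remains open.

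## 2. Example and Prior Work

An informal example shows where the exponents come from. Let $e_0,\dots,e_q$ be orthonormal, and let stratum $s$ have gradient $e_s-\varepsilon e_0$. Combining $T$ such gradients to move a unit distance along $e_0$ leaves a residue of norm at least $1/(\varepsilon\sqrt T)$ on the sampled coordinates. If this residue identifies the seed, then strata that the seed never visits can penalize it unobserved. Balancing the penalty against $\varepsilon$ gives $T^{-1/4}$. A second, independent cycle can detect the penalty and remove the residue, but it leaves a smaller residue of its own.

For $G$-Lipschitz losses and initial distance $R$, independent sampling gives error $O(GR/\sqrt T)$, which is optimal in high dimension [16]. Woodworth and Srebro [20] show that deterministic methods need $\Omega(qGR/\varepsilon)$ oracle calls for error $\varepsilon<GR/12$. Enumerating all seeds turns this into a lower bound of about one index's worth of bits.

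Most work on dependent sampling keeps a large supply of randomness. Random reshuffling matches SGD on smooth convex losses [14], but draws entire permutations. Ergodic mirror descent [6] pays a factor of the square root of the mixing time. Defazio et al. [5] report that fixed orders can make variance-reduced methods diverge. The closest sufficient condition that we know is due to Lu et al. [15], who bound the error of SGD on *smooth* losses by window averages of the gradient error.

General derandomization tools do not give our upper bound. Nisan's generator [17] needs a seed longer than the algorithm's memory, and the randomness stewards of [13] spend bits on every adaptive query. We know of no earlier dimension-free, near-optimal rate for nonsmooth losses with a polylogarithmic seed, and of no earlier lower bound containing the factor $\log\log T$.

Several of our ingredients are known:

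- The dyadic decomposition of partial sums is the Rademacher–Menshov device.
- Restarts of doubling length follow [11], and increasing regularization follows [1, 8]. Doubly exponential schedules occur in batched bandits [18].
- The generator combines the samplers of [3, 10].
- Penalizing sample-specific directions goes back to [2, 7]. We pass from span methods to general methods by a random rotation, as in [20].
- Repeated random blocking of a matrix is used in Jellyfish [19].

The new ingredients are the anchored step and the tree in the lower bound.

## 3. Preliminaries

Let $\Theta\subseteq\mathbb R^p$ be closed and convex. Starting from $c_0\in\Theta$, we wish to minimize
$$L(\theta)=\frac1q\sum_{s=1}^qL_s(\theta)$$
over $\Theta$. Unequal stratum weights can be absorbed into the $L_s$, and a stratum may be a single training point. A loss is called convex if it is finite and convex on an open convex set containing $\Theta$. We write $\log$ for $\log_2$ and assume $T\ge2$.

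A *$b$-bit sequence* is a sequence $\gamma=(\gamma_1,\dots,\gamma_T)$ of strata that is a function of $b$ fair random bits alone. A *first-order method* following $\gamma$ chooses a point of $\Theta$ at step $t$ and receives the value and a subgradient of $L_{\gamma_t}$ there. After $T$ steps it outputs $\hat\theta\in\Theta$. The method may know all of $\gamma$, and it may use unlimited computation, memory, and private randomness to choose its points. Its *error* is $\mathrm E[L(\hat\theta)]-\min_\Theta L$.

## 4. Anchored SGD

### 4.1. The ASGD Algorithm

The steps of ASGD are grouped into *runs*, and the runs into *cycles*. At the start of a cycle we draw its convex losses $f_1,f_2,\dots$. Usually $f_t=L_{\gamma_t}$, but in Sec. 7 the strata themselves are redrawn. Each cycle has a center $c\in\Theta$ and a differentiable, $\mu$-strongly convex regularizer $\psi$ with $\nabla\psi(c)=0$. Let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$.

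**Algorithm 1 (one run).** The inputs are a starting point $\theta_0$ and integers $M,h$ with $M<2^h$. Set $\alpha=\mu M/6$. For $t=1,\dots,M$, obtain a subgradient estimate $\hat g_t$ for the next loss at $\theta_{t-1}$, and set
$$\theta_t=\operatorname*{argmin}_{\theta\in\Theta}\Big\{\langle\hat g_t,\theta\rangle+\psi(\theta)+\frac\alpha2\|\theta-\theta_{t-1}\|^2+\frac{\alpha}{2h}\sum_{j=0}^{\nu(t)}\|\theta-\theta_{t-2^j}\|^2\Big\}.\tag{1}$$
Return $\bar\theta=M^{-1}\sum_{t=1}^M\theta_t$.

We call the points $\theta_{t-2^j}$ *anchors*. One stored vector for each $j$ suffices to provide them. When $\psi=\frac\mu2\|\cdot-c\|^2$, step (1) is a projected subgradient step from a weighted average of $c$ and the anchors.

**Algorithm 2 (one cycle).** The input is a real budget $n\in(0,T]$. Set $h=\lfloor\log(n+1)\rfloor$. Perform $h$ runs, of lengths $1,2,\dots,2^{h-1}$, on consecutive losses of the cycle. The first run starts at $c$, and each later run starts at the previous output. Return the last output, or $c$ if $h=0$.

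ASGD performs $J$ cycles. Cycle $k$ has center $c_{k-1}$, regularizer $\frac{\mu_k}2\|\cdot-c_{k-1}\|^2$, and budget $n_k=2^{-k}T$, and it returns $c_k$. The total number of steps is at most $T$.

### 4.2. Convergence of ASGD

We use four conditions.

**Condition 1.** *$L$ is convex, its subgradients on $\Theta$ have norm at most $G$, and it has a minimizer $\theta^*$ over $\Theta$ with $\|c_0-\theta^*\|\le R$.*

**Condition 2.** *The losses of each cycle are drawn independently of all earlier cycles.*

**Condition 3.** *The losses of a cycle determine numbers $G_t$, with $\mathrm E[G_t^2]\le G^2$, that bound the norms of all subgradients of $f_t$ on $\Theta$. Given these losses and the past, $\hat g_t$ has second moment at most $G_t^2$, and its mean is a subgradient of $f_t$ at the query point.*

**Condition 4.** *For each fixed $u\in\Theta$ and $v\in\partial L(u)$, there are $v_t\in\partial f_t(u)$, determined when the cycle is drawn, such that every interval $I$ of steps in the cycle satisfies*
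$$\mathrm E\Big\|\sum_{t\in I}(v_t-v)\Big\|^2\le\sigma^2|I|.$$

Condition 4 is a second-moment counterpart of Condition 7 in [9]. It concerns one point at a time, and it allows the first few losses of a cycle to determine all the others.

Fix a cycle, and let $u$ minimize $L+\psi$ over $\Theta$. Choose $v\in\partial L(u)$ such that
$$\langle v+\nabla\psi(u),\theta-u\rangle\ge0\quad\text{for all }\theta\in\Theta.\tag{2}$$
The next two lemmas are conditional on earlier cycles, so $c$, $u$, and $v$ are fixed.

**Lemma 1.** *Under Conditions 3 and 4, every run satisfies*
$$\mathrm E\|\bar\theta-u\|^2\le\frac14\mathrm E\|\theta_0-u\|^2+\frac{6(\sigma^2h^2+2G^2)}{\mu^2M}.\tag{3}$$
*The starting point $\theta_0$ may depend on the losses of the cycle.*

*Proof.* Number the losses of the run $1,\dots,M$. Set $D_t=\|\theta_t-u\|^2$ and $t^-=t-2^{\nu(t)}$. Apply the optimality condition for (1) at $u$, together with the identity
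$$2\langle\theta_t-\theta_s,u-\theta_t\rangle=D_s-D_t-\|\theta_t-\theta_s\|^2.$$
For each of the at most $h$ values of $j$, the terms $D_{t-2^j}-D_t$ telescope over the multiples $t$ of $2^j$. Discarding some nonpositive terms gives
$$\sum_t\langle\hat g_t+\nabla\psi(\theta_t),\theta_t-u\rangle\le\alpha D_0-\frac\alpha2\sum_t\|\theta_t-\theta_{t-1}\|^2-\frac\alpha{2h}\sum_t\|\theta_t-\theta_{t^-}\|^2.\tag{4}$$

Write $\hat g_t=v+y_t+\zeta_t$, where $y_t=v_t-v$ and $\zeta_t=\hat g_t-v_t$. By (2) and strong convexity,
$$\langle v+\nabla\psi(\theta_t),\theta_t-u\rangle\ge\mu D_t.$$
By Young's inequality,
$$-\langle\zeta_t,\theta_t-u\rangle\le\frac{\|\zeta_t\|^2}{2\alpha}+\frac\alpha2\|\theta_t-\theta_{t-1}\|^2-\langle\zeta_t,\theta_{t-1}-u\rangle.$$

It remains to treat the $y_t$, which may be correlated with the iterates. The map $t\mapsto t^-$ clears the lowest nonzero binary digit. The chain $t,t^-,\dots,0$ therefore passes through $s\ge1$ exactly when $t$ lies in
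$$I_s=[s,s+2^{\nu(s)})\cap[1,M].$$
Each chain has at most $h$ positive members, so $\sum_s|I_s|\le hM$. Put $Y_s=\sum_{t\in I_s}y_t$ and $Y_0=\sum_{t=1}^My_t$. Expanding each $\theta_t$ along its chain yields
$$\sum_t\langle y_t,\theta_t-u\rangle=\langle Y_0,\theta_0-u\rangle+\sum_{s=1}^M\langle Y_s,\theta_s-\theta_{s^-}\rangle.$$
The absolute value of this expression is at most
$$\frac{\|Y_0\|^2}{2\alpha}+\frac\alpha2D_0+\sum_{s=1}^M\Big(\frac h{2\alpha}\|Y_s\|^2+\frac\alpha{2h}\|\theta_s-\theta_{s^-}\|^2\Big).$$

When these bounds are inserted into (4), the squared increments cancel:
$$\mu\sum_{t=1}^MD_t\le\frac{3\alpha}2D_0+\frac{\|Y_0\|^2+h\sum_{s\ge1}\|Y_s\|^2}{2\alpha}+\sum_t\Big(\frac{\|\zeta_t\|^2}{2\alpha}-\langle\zeta_t,\theta_{t-1}-u\rangle\Big).\tag{5}$$
By Condition 4, the middle term has expectation at most $\sigma^2h^2M/\alpha$. Condition 3 gives $\mathrm E\|\zeta_t\|^2\le4G^2$. Together with monotonicity of $\partial f_t$, it also gives $\mathrm E\langle\zeta_t,\theta_{t-1}-u\rangle\ge0$. Take expectations, divide by $\mu M$, and apply Jensen's inequality. □

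Define
$$\Gamma^2=48\big(\sigma^2\log^2(T+1)+2G^2\big).$$

**Lemma 2.** *Under Conditions 1, 3, and 4, the output $c^+$ of a cycle with budget $n$ satisfies $\mathrm E\|c^+-u\|^2\le\Gamma^2/(\mu^2n)$.*

*Proof.* Let $C=6(\sigma^2h^2+2G^2)$. Let $X_i$ be $\mu^2$ times the expected squared distance to $u$ after $i$ runs. Taking $\theta=c$ in (2) gives $\mu\|c-u\|\le G$, so $X_0\le4C$. All runs share the same $u$, so Lemma 1 gives $X_{i+1}\le X_i/4+C2^{-i}$. By induction, $X_i\le4C2^{-i}$. Finally, $2^h>n/2$ and $8C\le\Gamma^2$. □

We now choose the regularization. Set
$$z=T^{-2^{-J-1}},\qquad\rho_k=R\,2^{-k}z^{2^k-1},\qquad\mu_k=\frac{\Gamma}{\rho_k\sqrt{n_k}}.$$

**Theorem 1.** *Under Conditions 1–4, ASGD with $J\ge1$ cycles satisfies*
$$\mathrm E[L(c_J)]-L(\theta^*)\le5\,\Gamma R\,T^{-(1-2^{-J})/2}.$$
*If $J\ge\log\log T$, the right side is at most $8\Gamma R/\sqrt T$.*

*Proof.* Let $u_k$ be the regularized minimizer in cycle $k$, and let $u_0=\theta^*$. Condition 1 and Lemma 2 give $\mathrm E\|c_k-u_k\|^2\le\rho_k^2$ for $0\le k\le J$. Comparing $u_k$ with the feasible point $u_{k-1}$ gives
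$$L(u_k)\le L(u_{k-1})+\frac{\mu_k}2\|u_{k-1}-c_{k-1}\|^2.$$
Also, $L(c_J)\le L(u_J)+G\|c_J-u_J\|$. Since $z^{2^J}=T^{-1/2}$, the error is at most
$$\sum_{k=1}^J\frac{\mu_k\rho_{k-1}^2}2+G\rho_J=\frac R{z\sqrt T}\Big(2\Gamma\sum_{k=1}^J2^{-k/2}+2^{-J}G\Big)\le\frac{5\Gamma R}{z\sqrt T}.$$
The last step uses $\sum_{k\ge1}2^{-k/2}<2.42$ and $G\le\Gamma/9$. If $2^J\ge\log T$, then $1/z\le\sqrt2$. □

### 4.3. Stratum Selection with Few Bits

We use the Margulis–Gabber–Galil graph [12, Th. 8.2]. For every square $q$, this is an explicit 8-regular multigraph on $q$ vertices whose symmetric walk matrix $P$ has norm at most $5\sqrt2/8$ on mean-zero functions.

Suppose that $q$ is a power of four, and let $\ell=\lceil4\log T\rceil$. Identify the $8^\ell$ sequences of $\ell$ edge labels with the elements of a finite field, and fix distinct field elements $x_1,\dots,x_T$. To generate a cycle, draw a vertex $s_0$ and field elements $a,a'$ uniformly and independently. Let $\gamma_t$ be the endpoint of the walk from $s_0$ with label $a+a'x_t$. This takes $\log q+6\ell$ bits.

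**Lemma 3.** *If the vectors $y(1),\dots,y(q)$ sum to zero, then every interval $I\subseteq[1,T]$ satisfies*
$$\mathrm E\Big\|\sum_{t\in I}y(\gamma_t)\Big\|^2\le2|I|\cdot\frac1q\sum_s\|y(s)\|^2.$$

*Proof.* Write $m_2=q^{-1}\sum_s\|y(s)\|^2$. Each $\gamma_t$ is uniform, so each diagonal term equals $m_2$. For $t\ne t'$, the two labels are independent and uniform. Hence
$$\mathrm E\langle y(\gamma_t),y(\gamma_{t'})\rangle=\frac1q\sum_s\|(P^\ell y)(s)\|^2\le(50/64)^\ell m_2\le m_2/T.$$
There are fewer than $|I|T$ such terms. □

**Theorem 2.** *Let each $L_s$ be convex, with subgradients of norm at most $G$ on $\Theta$, and let a minimizer lie within distance $R$ of $c_0$. For every $q$, $p$, and $J\ge1$, ASGD attains error*
$$O\big(GR\,T^{-(1-2^{-J})/2}\log T\big)$$
*with at most $T$ subgradient evaluations and $J(\log q+24\log T+8)$ random bits. The implied constant is absolute.*

*Proof.* Add zero losses until the number of strata is a power of four. This increases $\log q$ by less than 2 and costs a factor of at most 4 in the error. Generate the $J$ cycles independently. Every $v\in\partial L(u)$ is an average of vectors $v(s)\in\partial L_s(u)$. Lemma 3, applied to $y(s)=v(s)-v$, gives Condition 4 with $\sigma^2=2G^2$. Now apply Theorem 1. □

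## 5. The Lower Bound

Fix a $b$-bit sequence $\gamma$, assume that $q\ge8T$, and set
$$J=\Big\lfloor\frac b{\log(q/4T)}\Big\rfloor.$$
We build a hard problem from the distribution of $\gamma$.

### 5.1. The Tree of Unlikely Strata

For a word $w$ over $\{1,\dots,q\}$, let $E_w$ be the event that every letter of $w$ occurs in $\gamma$. We define a tree of words, rooted at the empty word $\varnothing$. A node $w$ with $\Pr[E_w]=0$ is a leaf. Otherwise $w$ is *inner*, and its children are the words $ws$ such that
$$\Pr[E_{ws}]\le\frac{4T}q\Pr[E_w].$$
The tree has three properties.

1. **Every inner node has at least $3q/4$ children.** This follows from $\sum_s\Pr[E_{ws}]\le T\Pr[E_w]$.
2. **Every inner node has depth at most $J$.** Indeed, $2^{-b}\le\Pr[E_w]\le(4T/q)^{|w|}$.
3. **No node repeats a letter.** If $s$ occurs in $w$, then $E_{ws}=E_w$.

Let $V$ be the finite set of nodes, and let $e_w$ denote the unit vectors of $\mathbb R^V$. Given weights $a_0,\dots,a_J\in(0,1]$, assign to each child $ws$ the vector
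$$\xi_{ws}=a_{|w|}e_w-e_{ws}.$$
Let $A_s$ be the matrix whose rows are the vectors $\xi_{ws}$ with last letter $s$. By Property 3, these rows have disjoint supports, so $\|A_s\|\le\sqrt2$.

For a realization of $\gamma$, let $K_t$ be the set of nodes that are subsequences of $(\gamma_1,\dots,\gamma_t)$. This set is closed under taking prefixes and contains only inner nodes. It has at most $\binom Tk\le T^k/k!$ nodes of depth $k$. Define
$$S_t=\operatorname{span}\{\xi_w:w\in K_t,\ w\ne\varnothing\}.$$
Vectors in $S_t$ are supported on $K_t$.

The rows $\xi_{w\gamma_t}$ of $A_{\gamma_t}$ are of two kinds. If $w\in K_{t-1}$, the row lies in $S_t$, and we call it *exposed*. Otherwise neither $w$ nor $w\gamma_t$ belongs to $K_{t-1}$, so the row is orthogonal to both $e_\varnothing$ and $S_{t-1}$.

### 5.2. A Simple Case

A *span method* keeps its queries and output in $c_0$ plus the span of the subgradients received so far. Suppose that such a method starts at $e_\varnothing$ and receives minimum-norm subgradients of the losses $\|A_sx\|$. By induction, only exposed rows contribute, so its output lies in $e_\varnothing+S_T$. The minimum loss is zero, at $x=0$. We show that the loss is large throughout $e_\varnothing+S_T$.

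Set $\pi_0=1$ and $\pi_{k+1}=a_k\pi_k$. The vector $\sum_{w\in K_T}\pi_{|w|}e_w$ is orthogonal to every generator of $S_T$. We therefore have the conservation law
$$\sum_{w\in K_T}\pi_{|w|}x_w=1\qquad\text{for all }x\in e_\varnothing+S_T.\tag{6}$$

**Lemma 4.** *Let $\varepsilon=T^{-(1-2^{-J})/2}$ and $a_k=T^{2^{k-J-1}-1/2}$ for $0\le k\le J$. For every realization of $\gamma$ and every $x\in e_\varnothing+S_T$,*
$$\frac1q\sum_s\|A_sx\|\ge\frac\varepsilon{2\sqrt e}.$$

*Proof.* We have $a_0=\varepsilon$, $a_{k+1}=a_k^2\sqrt T$, and $a_J=1$. By induction, $a_k=\varepsilon\pi_kT^{k/2}$. Put
$$Q^2=\sum_{w\in K_T}a_{|w|}^2x_w^2.$$
The Cauchy–Schwarz inequality applied to (6) gives
$$1\le Q^2\sum_{k=0}^J\frac{T^k}{k!}\frac{\pi_k^2}{a_k^2}\le\frac{eQ^2}{\varepsilon^2}.$$

Suppose that $s$ does not occur in $\gamma$. Then $x_{ws}=0$ for every child $ws$, so
$$\|A_sx\|^2=\sum_{w\in K_T:\ ws\in V}a_{|w|}^2x_w^2\le Q^2.$$
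Each $w\in K_T$ appears in this sum for at least $3q/4-T\ge q/2$ such strata. Consequently,
$$\frac1q\sum_s\|A_sx\|\ge\frac1{qQ}\sum_{s\notin\gamma}\|A_sx\|^2\ge\frac Q2\ge\frac\varepsilon{2\sqrt e}.\qquad\square$$

### 5.3. The General Case

**Theorem 3.** *Let $\gamma$ be a $b$-bit sequence, let $q\ge8T$, and set $J=\lfloor b/\log(q/4T)\rfloor$. Let $\Theta$ be the ball of radius $R$ about $c_0=0$ in $\mathbb R^p$, with $p$ sufficiently large. For every first-order method following $\gamma$, there are convex $G$-Lipschitz stratum losses on which its error is at least*
$$\tfrac15\,GR\,T^{-(1-2^{-J})/2}.$$

*Proof.* By scaling, take $R=1$ and $G=\sqrt2$. Use the weights of Lemma 4. Let $U$ be a uniformly random $p\times|V|$ matrix with orthonormal columns, independent of $\gamma$ and of the method's coins. For $\delta>0$, let $[y]_\delta$ be the vector with entries $\max(|y_i|-\delta,0)$. Define
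$$L_s(\theta)=\big\|[A_s(e_\varnothing+U^{\mathsf T}\theta)]_\delta\big\|.$$
These losses are convex and $\sqrt2$-Lipschitz. All of them vanish at $-Ue_\varnothing\in\Theta$. The oracle returns minimum-norm subgradients.

Consider an idealized execution in which step $t$ is answered using only the exposed rows of $A_{\gamma_t}$. Let $\theta_1,\dots,\theta_T$ be its queries and $\theta_{T+1}$ its output. Given $\gamma$ and the coins, $\theta_t$ depends only on the restriction of $U$ to $S_{t-1}$.

Condition on that restriction as well. Then $U$ maps each unit vector orthogonal to $S_{t-1}$ to a uniform unit vector in a subspace of dimension at least $p-|V|$. The component of $U^{\mathsf T}\theta_t$ orthogonal to $S_{t-1}$ thus has expected squared norm at most $|V|/(p-|V|)$. For large $p$, Markov's inequality shows that, with probability at least $1-\delta$, all $T+1$ of these components have norm less than $\delta/2$.

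On this event, every unexposed row at step $t$ has inner product less than $\delta$ in absolute value with $e_\varnothing+U^{\mathsf T}\theta_t$. Deleting these rows does not change the loss in a neighborhood of $\theta_t$. By induction, the real and idealized executions coincide.

On the same event, $e_\varnothing+U^{\mathsf T}\theta_{T+1}$ lies within $\delta/2$ of $e_\varnothing+S_T$. Thresholding reduces each $\|A_sx\|$ by at most $\delta\sqrt{|V|}$. Lemma 4 now bounds the expected error below by
$$(1-\delta)\Big(\frac\varepsilon{2\sqrt e}-\delta-\delta\sqrt{|V|}\Big).$$
For small $\delta$, this exceeds $\sqrt2\,\varepsilon/5$. Some fixed $U$ attains at least the average. □

Let $\mathcal E(q,T,b)$ be the best worst-case error of a first-order method following a $b$-bit sequence. The worst case ranges over all dimensions and all problems of Theorem 2 with $G=R=1$.

**Corollary 1.**

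*(a) If $J\ge1$ and $J(\log q+24\log T+8)\le b<(J+1)\log(q/4T)$, then*
$$\tfrac15T^{-(1-2^{-J})/2}\le\mathcal E(q,T,b)\le O(\log T)\,T^{-(1-2^{-J})/2}.$$

*(b) Fix $C>1$, and let $T\to\infty$ with $q\ge T^2$. The least $b$ for which $\mathcal E(q,T,b)\le(\log T)^C/\sqrt T$ is $\Theta(\log q\,\log\log T)$. If also $\log q/\log T\to\infty$, this least $b$ equals*
$$(1+o(1))\log q\,\log\log T.$$

*Proof.* Part (a) combines Theorems 2 and 3. For the upper bound in (b), use Theorem 2 with $J=\lceil\log\log T\rceil$. For the lower bound, Theorem 3 requires $T^{2^{-J-1}}\le5(\log T)^C$. This forces $J\ge\log\log T-\log\log\log T-O(1)$, and $b\ge J\log(q/4T)$. □

For example, a random polynomial of degree less than $k$ over a field of size $q$, a power of two, gives $k$-wise independent strata from $k\log q$ bits. For $q$ large enough relative to $T$ and $k$, no method following this sequence improves on the exponent $(1-2^{-k})/2$.

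## 6. Linear Convergence

Now let $\Theta=\mathbb R^p$. Call a problem *$\kappa$-consistent* if the $L_s$ are convex with $\Lambda$-Lipschitz gradients, they share a minimizer $\theta^*$, and $L$ is $\mu$-strongly convex with $\Lambda/\mu=\kappa$. Least-squares losses for a uniquely solvable linear system are an example. The *relative error* is $\mathrm E\|\hat\theta-\theta^*\|^2/\|c_0-\theta^*\|^2$.

**Theorem 4.** *Let $0<\delta\le1/2$.*

*(a) On every $\kappa$-consistent problem, a span method attains relative error $\delta$ with $O(\kappa\log^2(2\kappa)\log(1/\delta))$ gradients and $O(\log(2q\kappa)\log(1/\delta))$ random bits.*

*(b) Let $\kappa\ge12$, $A\ge1$, $T\le A\kappa\ln(1/\delta)$, and $q\ge\max(8T,\kappa)$. If a span method following a $b$-bit sequence attains relative error $\delta$ on all $\kappa$-consistent problems, then*
$$b\ge\frac{\ln(1/\delta)\,\log(q/4T)}{2\ln(24A)}.$$

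*Proof.* (a) Pad the strata as in Theorem 2, which changes $\kappa$ by a factor of at most 4. Choose $M=O(\kappa\log^2(2\kappa))$ such that $M\ge1200\kappa h^2$, where $h=\lfloor\log M\rfloor+1$. Let each cycle consist of one run of length $M$, started at its center $c$, with $\psi=\frac\mu2\|\cdot-c\|^2$. Generate its strata as in Sec. 4.3, with $M$ in place of $T$.

Smoothness and the definition of $u$ give
$$\frac1q\sum_s\|\nabla L_s(u)\|^2\le2\Lambda\big(L(u)-L(\theta^*)\big)\le\Lambda\mu\|c-\theta^*\|^2.$$
By Lemma 3, Condition 4 holds at $u$ with $\sigma^2=2\Lambda\mu\|c-\theta^*\|^2$. Cocoercivity gives $\langle\zeta_t,\theta_{t-1}-u\rangle\ge\|\zeta_t\|^2/\Lambda$. Since $\alpha\ge\Lambda/2$, the last sum in (5) is nonpositive, and (3) holds without the $G^2$ term. Thus
$$\big(\mathrm E\|\bar\theta-\theta^*\|^2\big)^{1/2}\le\|u-\theta^*\|+\tfrac12\|c-u\|+\tfrac1{10}\|c-\theta^*\|.$$

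Strong convexity and $\nabla L(u)=\mu(c-u)$ imply
$$\|c-u\|^2+3\|u-\theta^*\|^2\le\|c-\theta^*\|^2.$$
By Cauchy–Schwarz, each cycle multiplies the expected squared error by at most $(\sqrt{7/12}+1/10)^2<3/4$. Hence $O(\log(1/\delta))$ cycles suffice.

(b) Use the tree of Sec. 5.1 with every weight equal to $a=\sqrt{12/\kappa}$. Set $c_0=e_\varnothing$ and
$$L_s(x)=\frac12\|A_sx\|^2+\frac{a^2}2\sum_{w\text{ a leaf}}x_w^2.$$
Each loss has a 3-Lipschitz gradient and is minimized at zero. We have $(ax_w-x_{ws})^2\ge a^2x_w^2/2-x_{ws}^2$. With Property 1, this shows that $L$ is strongly convex with modulus at least $3a^2/8-1/q\ge a^2/4$. The problem is therefore $\kappa$-consistent.

The sets $K_t$ contain no leaves, so, as in Sec. 5.2, the output $x$ lies in $e_\varnothing+S_T$. Cauchy–Schwarz applied to (6) gives
$$\|x\|^{-2}\le\sum_{k=0}^J\frac{(12T/\kappa)^k}{k!}\le(24A)^J\exp\Big(\frac T{2A\kappa}\Big)\le(24A)^J\delta^{-1/2}.$$
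Relative error $\delta$ thus requires $(24A)^J\ge\delta^{-1/2}$. Finally, $b\ge J\log(q/4T)$. □

At the gradient budget of (a), and for $q\ge T^2$, the two bounds on the number of bits differ by a factor $O(\log\log\kappa)$.

## 7. Application to DSGD

Let $Z$ be a set of $N$ observed matrix entries, with at most $\Delta$ in any row or column. For $\theta=(\boldsymbol W,\boldsymbol H)$ in a bounded box $\Theta$, let
$$L(\theta)=\frac1N\sum_{(i,j)\in Z}l_{ij}(\boldsymbol W_{i*},\boldsymbol H_{*j}).$$
Assume that each $l_{ij}+\frac\beta2\|\cdot\|^2$ is convex. The case $\beta=0$ covers convex local losses. A positive $\beta$ covers convex functions of the product $\boldsymbol W_{i*}\boldsymbol H_{*j}$ whose slope is bounded on the relevant range [4].

For $c\in\Theta$, let $l^c_{ij}$ be $l_{ij}$ plus $\beta/2$ times the squared distance from its arguments to the corresponding coordinates of $c$. Let $G_0$ bound the subgradient norms of all the $l^c_{ij}$ on $\Theta$.

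We use $d\le\min(N/\Delta,\sqrt N)$ nodes. Each cycle draws two independent maps, $\varphi$ from rows to $\mathbb Z_d$ and $\chi$ from columns to $\mathbb Z_d$, each with uniform, pairwise independent values. These maps cut $Z$ into blocks, whose sizes we denote by $N_{ef}$. Define
$$Z_s=\{(i,j)\in Z:\chi(j)-\varphi(i)=s\},\qquad L_s=\frac dN\sum_{(i,j)\in Z_s}l_{ij}.$$
As in [9], the $d$ blocks of a stratum share no rows or columns.

The strata are visited in the fixed order $0,1,\dots,d-1,0,\dots$, for $\tau$ steps each, where $1\le\tau\le N/d^2$. In one step, node $e$ samples a uniform entry of block $(e,e+s)$ and scales its subgradient by $dN_{e,e+s}/N$. An empty block contributes zero.

Step (1) separates over coordinates, so nodes communicate only when the stratum or blocking changes. A column block then moves together with its $O(\log T)$ auxiliary vectors. We count subgradient evaluations, and not the coordinatewise averaging in (1). Sampling within blocks uses fresh randomness, so the resource saved here is the number of blockings.

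**Theorem 5.**

*(a) If $\beta=0$ and $T\ge4$, then $\lceil\log\log T\rceil$ blockings and $T$ subgradient evaluations per node give error*
$$O\Big(\frac{G_0R\log T}{\sqrt{dT}}\Big).$$

*(b) If $\beta>0$, set $\lambda=\beta\Delta/N$ and $\Phi(c)=\min_{\theta\in\Theta}\{L(\theta)+\lambda\|\theta-c\|^2\}$. Then $J$ blockings, each used for at most $n\ge1$ steps, give centers $c_k$ with*
$$\frac1J\sum_{k=0}^{J-1}\mathrm E\|\nabla\Phi(c_k)\|^2\le\frac{4\lambda\big(L(c_0)-\min_\Theta L\big)}J+O\Big(\frac{G_0^2\log^2(n+1)}{dn}\Big).$$

Up to the logarithm, (a) is the usual bound for $dT$ steps of sequential SGD. Part (b) uses the standard measure of stationarity for weakly convex losses [4].

*Proof.* (a) The blocks of a stratum use disjoint coordinates. Both the combined estimate and every subgradient of $L_s$ therefore have squared norm at most
$$G_s^2=(dG_0/N)^2\sum_eN_{e,e+s}^2.$$
Counting separately equal entries, distinct entries that share a row or column, and all other pairs gives
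$$\mathrm E[N_{ef}^2]\le\frac N{d^2}+\frac{2\Delta N}{d^3}+\frac{N^2}{d^4}\le\frac{4N^2}{d^4}.$$
Condition 3 holds with $G^2=4G_0^2/d$. Averaging over strata and blockings shows that this $G$ also bounds the subgradients of $L$.

For Condition 4, write $v=N^{-1}\sum g_{ij}$ with $g_{ij}\in\partial l_{ij}(u)$. At a step on stratum $s$, take $v_t=(d/N)\sum_{Z_s}g_{ij}$. If an interval $I$ contains $k_s$ steps on stratum $s$, then
$$\sum_{t\in I}(v_t-v)=\frac dN\sum_{(i,j)\in Z}\Big(k_{\chi(j)-\varphi(i)}-\frac{|I|}d\Big)g_{ij}.$$
The labels $\chi(j)-\varphi(i)$ are uniform and pairwise independent, so the cross terms have mean zero.

Removing complete rotations from $I$ shifts all the $k_s$ equally and leaves each in $[0,\tau]$. Their variance under a uniform $s$ is thus at most $\tau|I|/d$. The expected squared norm of the sum is then at most
$$d\tau G_0^2|I|/N\le G_0^2|I|/d.$$
Theorem 1 applies with $\sigma^2=G_0^2/d$.

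(b) In a cycle with center $c$, use the convex losses $l^c_{ij}$, and let $L^c$ be their average. Take
$$\psi=\lambda\|\cdot-c\|^2-(L^c-L).$$
This is a separable, $\lambda$-strongly convex quadratic with $\nabla\psi(c)=0$. The minimizer $u$ of $L^c+\psi$ attains $\Phi(c)$, and $\nabla\Phi(c)=2\lambda(c-u)$ [4].

The estimates in (a) and Lemma 2, with $T=n$, give $\mathrm E\|c^+-u\|^2\le\Gamma^2/(\lambda^2n)$, where $\Gamma^2=O(G_0^2\log^2(n+1)/d)$. Using $u$ as a candidate in the definition of $\Phi(c^+)$ gives
$$\Phi(c^+)\le\Phi(c)-\lambda\|u-c\|^2+\lambda\|u-c^+\|^2.$$
Take expectations, sum over the cycles, and multiply by $4\lambda/J$. The result follows from $\Phi(c_0)\le L(c_0)$ and $\Phi\ge\min_\Theta L$. □

## 8. Conclusions

For convex Lipschitz losses with many strata, a data-independent sequence needs the randomness of about $\log\log T$ stratum indices to come within a polylogarithmic factor of the SGD rate. Independent cycles and dyadic anchors attain this bound, and in high dimension no first-order method can use substantially less.

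Three questions remain open. The upper and lower error bounds differ by a factor $O(\log T)$. The lower bounds need very high dimension and do not cover methods that choose strata from observed gradients. Finally, our result for nonconvex factorization gives only stationarity, and we do not know whether its number of blockings can be reduced.
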